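# Rational matrix problems are locally of Sylvester type or universal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast methods for nonlinear matrix equations are usually designed one equation at a time. We study all systems $F(X,A)=C$ in which $F$ is built from sums, products and inverses, and in which the coefficients $A$ and the right-hand side $C$ vary freely near an instance with a simple root. We prove that each such system is of exactly one of two types. In the first, Newton and secant steps require only a bounded number of Sylvester-type equations. In the second, the system is universal: solving it once, with matrices larger by a constant factor, gives the exact Newton step of any other system in the class. The type is decided by whether an explicit algebra satisfies a polynomial identity. Nothing is assumed about how the universal system is solved. Hence a secant method of order greater than one, uniformly in the data, for a single universal equation such as $AX^2+XB+C=0$, would give a locally q-quadratic method of comparable cost for every system in the class.

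**Keywords:** Nonlinear matrix problems, secant method, Newton's method, multiterm matrix equations, tame and wild problems.

## 1 Introduction

This paper concerns the cost of superlinear methods for the following problem:

$$\text{given tuples } A,\ C \text{ of } n\times n \text{ matrices, find a tuple } X \text{ such that } F(X,A)=C. \tag{1}$$

Here $F$ is a fixed formula made of sums, products, inverses and complex scalars, and $n$ is arbitrary. Examples are matrix inversion, quadratic and Riccati equations, and the equation $X+\sum_i A_iX^{-1}B_i=C$ of tree-like stochastic processes [4].

A step of Newton's method for (1) is a linear system with a multiple of $n^2$ unknowns. As we shall see, it can always be brought to the form

$$H-\sum_{i=1}^m x_iHz_i=E, \tag{2}$$

with matrices $x_i,z_i$ of order $O(n)$. For $m=1$ this is the Stein equation, the discrete form of the Sylvester equation, and it costs $O(n^3)$ operations by the approach of Bartels and Stewart [2]. The same cost is attained for coupled two-term equations [6], and for the Newton step of $AX^2+BX+C=0$ [8]. For $m\ge2$ we know of no direct method of that cost; see [12] for an early account and [16] for a recent survey.

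Monsalve and Raydan [14] proposed to avoid the Newton system by a secant method that uses only $n\times n$ matrices. They proved q-superlinear convergence of a specialized version for the inverse and the pseudoinverse, from suitable initial guesses. They also reported experiments on quadratic equations, and called for extensions to more complicated problems. This raises a general question. How many essentially different problems are there for which a fast method remains to be found?

We show that, locally, there is just one. To each $F$ we attach a finitely generated algebra. If it satisfies a polynomial identity, the Newton step reduces to Stein equations. Our main result is that in every other case $F$ is *universal*. One solution of (1), of order $O(n)$, together with a fixed number of matrix operations, yields the exact Newton step of any other problem. The solver for $F$ is a black box. It may use secant updates, Schur forms, entrywise operations or anything else, and it only has to work near the root.

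The difficulty is that the coefficients of a Newton system cannot be chosen freely. They are rational functions of the current point, and prescribing their values is again a nonlinear matrix problem. Theorem 4.1 overcomes this by constructing a larger point, rational in the desired values, at which certain polynomials in the coefficients take those values on an invariant subspace.

Our terminology comes from Drozd's tame–wild theorem [7], which concerns the classification of matrices rather than the solution of equations. Completeness results for particular classes of structured linear systems are due to Kyng and Zhang [11]. Our tools are rational series [3], Cohn's theory of free ideal rings [5], and the structure theory of algebras with a polynomial identity [13, 17].

Section 2 introduces the algebra and states the classification. Section 3 treats the tame case, and section 4 proves universality. Section 5 draws the consequences for secant and other methods, section 6 discusses quadratic matrix equations, and section 7 contains final remarks.

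## 2 A linearization for matrix problems

Let $\widehat{\mathcal R}$ be the algebra of formal power series over $\mathbb C$ in noncommuting variables $y_1,\dots,y_g$. The *order* $\operatorname{ord}$ of a series, or of a matrix of series, is the length of the shortest word occurring in it. We write $\mathfrak m^c$ for the series of order at least $c$. Left and right derivatives are defined by

$$f=f(0)+\sum_j y_j\,\partial_jf=f(0)+\sum_j(\partial_j'f)\,y_j .$$

They satisfy

$$\partial_j(fh)=(\partial_jf)h+f(0)\partial_jh,\qquad \partial'_j(fh)=f\,\partial'_jh+(\partial'_jf)h(0). \tag{3}$$

The algebra $\mathcal R$ of *rational series* is the smallest subalgebra that contains the $y_j$ and is closed under inverting series with nonzero constant term. A series is rational if and only if its iterated left (equivalently, right) derivatives span a finite-dimensional space [3].

Throughout, *small* means of spectral norm below a threshold independent of $n$. A *matrix operation* is a sum, product, inverse or scalar multiple. A rational series can be evaluated at small matrices with a fixed number of matrix operations, and there it is Lipschitz uniformly in $n$.

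A *rational problem* is a row $F\in\mathcal R^{1\times p}$ with $F(0)=0$ whose Jacobian at $0$ with respect to $y_1,\dots,y_p$ is nonsingular. These $p$ variables are the unknowns $X$, and the others are the coefficients $A$. For small $A$ and $C$, equation (1) has a unique small solution, and this is the one we seek.

A simple scalar root is moved to the origin by a shift. A simple root of order $n_0$ is covered by treating the $n_0^2$ blocks of each matrix as separate variables. The results then hold near block diagonal copies of that root.

Let $P$ and $Q$ be small $g$-tuples, possibly of different orders. Let $H=(H_1,\dots,H_p)$ be a block row, placed in the corners of the unknowns only. Induction on the formula for $F$ gives the familiar identity (see [9])

$$F\begin{pmatrix}P&H\\0&Q\end{pmatrix}=\begin{pmatrix}F(P)&L_{P,Q}[H]\\0&F(Q)\end{pmatrix},\qquad L_{P,Q}[H]=\sum_{l=0}^q\lambda_l(P)\,H\,R_l(Q), \tag{4}$$

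with $\lambda_l\in\mathcal R$ and $R_l\in\mathcal R^{p\times p}$. We call

$$L_{P,Q}[H]=E \tag{5}$$

the *step equation* of $F$. For $P=Q$ it is Newton's equation. Conversely, (5) is the corner block of Newton's equation at $P\oplus Q$.

Write $P=(X_P,A_P)$ and $Q=(X_Q,A_Q)$. If $A_P=A_Q$, then $L_{P,Q}[X_P-X_Q]=F(P)-F(Q)$, so (5) also defines a secant step. For matrix inversion this is the secant-Schulz step of [14].

By (4), the step equation is itself an instance of (1). For small $E$, the data

$$A=A_P\oplus A_Q,\quad C=\begin{pmatrix}F(P)&E\\0&F(Q)\end{pmatrix}\qquad\text{have the solution}\qquad X=\begin{pmatrix}X_P&H\\0&X_Q\end{pmatrix}. \tag{6}$$

We now linearize (5) in $P$. After adding terms with $R_l=0$ and changing basis, we may assume that $\lambda_0=1$, that $\lambda_l(0)=0$ for $l\ge1$, and that the span of the $\lambda_l$ is closed under the $\partial_j$. Then $R_0(0)$ is the Jacobian, so $R_0$ is invertible. Also $\lambda_l=\sum_{j,k}c_{jkl}\,y_j\lambda_k$ for $l\ge1$, with scalars $c_{jkl}$.

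For $\mathbf H=(H^0,\dots,H^q)$ put $T_l=\sum_{j,k}c_{jkl}P_jH^k$, and consider

$$H^l-T_l=E^l\quad(1\le l\le q),\qquad H^0+\sum_{l\ge1}T_l\,R_l(Q)R_0(Q)^{-1}=E^0. \tag{7}$$

This system has the form

$$\mathbf H-\sum_{j=1}^gP_j\,\mathbf H\,K_j(Q)=\mathbf E,\qquad K_j\in\mathcal R^{r\times r},\quad r=p(q+1). \tag{8}$$

Let $\mathcal A$ be the unital $\mathbb C$-algebra generated by $K_1,\dots,K_g$. We call $F$ *tame* if $\mathcal A$ is a PI algebra, that is, if some nonzero noncommutative polynomial vanishes identically on $\mathcal A$. Otherwise we call $F$ *wild*.

We say that one problem *reduces* to another if, for each $\delta>0$, there is a procedure with the following properties.

- From small data of order $n$ it builds one instance of the second problem, of order $O(n)$ and with data of norm less than $\delta$.
- From the solution of that instance it recovers the exact solution of the first problem.
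- Both stages are given by rational series that do not depend on $n$.

Rectangular unknowns are padded with zeros when necessary. Reductions compose, and they amplify errors by at most a constant factor.

For example, (5) and (8) reduce to each other. The first group of equations in (7) gives $H^l=\lambda_l(P)H^0+\widetilde E^l$, where $\widetilde E^l$ is rational in $P$ and linear in $E^1,\dots,E^q$. The last equation then reads

$$L_{P,Q}[H^0]=E^0R_0(Q)+\sum_{l\ge1}(E^l-\widetilde E^l)R_l(Q).$$

**Theorem 2.1** *Let $F$ be a rational problem.*

*(i) If $F$ is tame, its step equation at small $P,Q$ can be solved with at most $r$ Stein equations of order $O(n)$ and a fixed number of matrix operations.*

*(ii) If $F$ is wild, the step equation of every rational problem reduces to the step equation of $F$. Hence it reduces to one Newton step for $F$, and also to one instance of $F(X,A)=C$.*

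*No rational problem satisfies both conclusions. In particular, the type of $F$ does not depend on the choices made in (7).*

The proof occupies sections 3 and 4. We prepare it with three lemmas. The first two are elementary forms of Cohn's weak algorithm and inertia theorem [5].

**Lemma 2.1** *Let $\mathcal T$ be the algebra of all series, or of rational series, in finitely many letters $u_j$. Let $\mathcal E$ be a right $\mathcal T$-module in which $\sum_je_ju_j=0$ forces all $e_j=0$. Then every minimal finite generating set of a submodule $N$ is a basis. Its size, the rank of $N$, is $\dim\big(N/\sum_jNu_j\big)$. The same holds for left modules.*

**Proof.** Suppose there is a nontrivial relation $\sum_ie_ip_i=0$ among the generators, and choose one with $\min_i\operatorname{ord}p_i$ least. If all $p_i(0)=0$, then $\sum_ie_i\,\partial'_jp_i=0$ for every $j$, and one of these relations is nontrivial and of lower order. So some $p_i$ is invertible and $e_i$ is redundant, a contradiction. The formula for the rank holds in any free module. □

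Consequently the kernel of a matrix over $\mathcal R$ or $\widehat{\mathcal R}$, acting on rows or on columns, is a free direct summand, because the image is free. Nested summands of equal rank coincide, so chains of summands are finite.

**Lemma 2.2** *Let $w$ be a matrix over $\widehat{\mathcal R}$.*

*(a) If its rows are left independent, there is $c$ such that $\operatorname{ord}(\rho w)\le\operatorname{ord}\rho+c$ for all rows $\rho$. In particular, the module generated by the rows is $\mathfrak m$-adically closed.*

*(b) If $w$ is rational and its rows are left independent over $\mathcal R$, they are left independent over $\widehat{\mathcal R}$.*

*The same holds for columns and right independence.*

**Proof.** (a) Suppose no $c$ works for all $\rho$ with $\rho(0)\ne0$. Then each finite-dimensional space $\{\rho \bmod \mathfrak m^c:\rho w\equiv0 \bmod \mathfrak m^c\}$ contains an element with nonzero constant term. The images in this inverse system stabilize, so its limit contains a nonzero $\rho$ with $\rho w=0$, which is impossible. If $\rho$ has order $d>0$, apply $d$ suitable left derivatives and use (3).

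(b) Otherwise, by Lemma 2.1, some row equals $\rho w'$, where $w'$ consists of other rows that are independent over $\widehat{\mathcal R}$. Let $\tilde\rho$ be any iterated left derivative of $\rho$. By (3), $\tilde\rho w'$ lies in the finite-dimensional space spanned by the rows of $w$ and their iterated derivatives. Hence $\rho$ is rational, a contradiction. □

Call a unital subalgebra $\mathcal A\subset\mathcal R^{r\times r}$ *irreducible* if $e\mathcal Ah\ne0$ for every nonzero row $e$ and nonzero column $h$ over $\mathcal R$. Such an algebra is prime.

**Lemma 2.3** *After a similarity over $\mathcal R$, the algebra $\mathcal A$ is block upper triangular and its diagonal blocks are irreducible algebras. It is PI if and only if all these blocks are PI.*

**Proof.** Suppose $e\mathcal Ah=0$ with $e,h\neq0$. The set $\{e':e'\mathcal Ah=0\}$ is an intersection of kernels. Since chains of summands are finite, it is the kernel of a single matrix. It is therefore a direct summand, and it is nonzero, proper and invariant under $\mathcal A$. Change basis and use induction on $r$.

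The diagonal blocks are quotients of $\mathcal A$. Conversely, the ordered product of identities for the blocks is an identity for $\mathcal A$. □

We shall also use the free skew field $\mathbb D\supset\mathcal R$ of noncommutative rational functions, through three standard facts.

- A matrix over $\mathcal R$ of rank $d$ over $\mathbb D$ is a product of two matrices over $\mathcal R$ with inner dimension $d$. This holds because $\mathcal R$ is a semifir with universal field of fractions $\mathbb D$ [5, Chapter 7].
- Each element of $\mathbb D$ is defined on a nonempty Zariski open set of tuples of every sufficiently large order [9].
- There are derivations $\Delta_j:\mathbb D\to\mathbb D\otimes_{\mathbb C}\mathbb D$ with the following property. If $\Delta_jf=\sum a\otimes b$, then the derivative of $f$ in the $j$th variable, at a generic tuple $Y$, is $Z\mapsto\sum a(Y)Zb(Y)$ [9].

## 3 Special case: Tame problems

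We first show that a commutative algebra of matrices over $\mathbb D$ has room for only one parameter.

**Lemma 3.1** *If $f,h\in\mathbb D^{r\times r}$ commute, then $\varphi(f,h)=0$ for some nonzero commutative polynomial $\varphi$.*

**Proof.** Suppose some polynomial in $f,h$ is a nonzero singular matrix. Its kernel is a proper invariant subspace, so $f$ and $h$ are simultaneously block triangular. By induction on $r$ each diagonal block has an annihilating polynomial, and we take their product.

It remains to exclude that all nonzero polynomials in $f,h$ are invertible. In that case $\mathbb D^{r\times r}$ contains the rational function field $\mathbb K=\mathbb C(f,h)$. The space

$$(\mathbb D\otimes\mathbb D)^{r\times r}=\mathbb D^{r\times1}\otimes_{\mathbb C}\mathbb D^{1\times r}$$

is a tensor product of two $\mathbb K$-vector spaces, hence a free $\mathbb K\otimes\mathbb K$-module. Differentiating $fh=hf$ gives

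$$(f\otimes1-1\otimes f)\,\Delta_jh=(h\otimes1-1\otimes h)\,\Delta_jf .$$

The ring $\mathbb K\otimes\mathbb K$ is a localization of a polynomial ring in four variables, and the two factors in parentheses are distinct primes in it. Hence $\Delta_jf=f\Theta_j-\Theta_jf$ for some $\Theta_j$.

Thus, at generic tuples $Y$ of large order $n$, every directional derivative of $f$ is a commutator with $f(Y)$. The traces of the powers of $f(Y)$ are therefore constant, and so is its characteristic polynomial $\chi_n$. Direct sums give $\chi_{nk}=\chi_n^k$. So $\chi_n(f)$ is nilpotent at generic tuples of every order $nk$. This contradicts its invertibility over $\mathbb D$. □

**Proof of Theorem 2.1(i).** We solve (8). By Lemma 2.3 and forward substitution, it suffices to treat an irreducible PI block with one Stein equation. Denote its generators again by $K_j$ and its algebra by $\mathcal A$.

The Gelfand–Kirillov dimension of a finitely generated prime PI algebra equals the transcendence degree of its center [13, Chapter 13]. By Lemma 3.1 it is at most one. If it is zero, $\mathcal A$ is finite-dimensional. If it is one, $\mathcal A$ is a finite module over its center, by the theorem of Small and Warfield [17], and the center is finitely generated by the Artin–Tate lemma [13].

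In either case, by Noether normalization, $\mathcal A$ is a finite $\mathbb C[z]$-module for some central $z$. Replacing $z$ by $\chi(z)$, where $\chi$ is the characteristic polynomial of $z(0)$, we may assume $z(0)=0$.

Let $a_1=1,a_2,\dots,a_s$ generate this module, so that each $K_ja_l$ is a $\mathbb C[z]$-combination of the $a_k$. Multiply (8) on the right by each $a_l(Q)$, and stack the matrices $\mathbf Ha_l(Q)$ in a block column $W$. We obtain

$$W-\sum_{k=0}^d\alpha_k(P)\,W\,z(Q)^k=E',$$

where $d\ge1$ and the $\alpha_k$ are matrices of linear forms. Multiplication by $(I-\alpha_0(P))^{-1}$ removes the term $k=0$.

Now stack $W,Wz(Q),\dots,Wz(Q)^{d-1}$ in a block column $\widehat W$. Then $\widehat W-\alpha\,\widehat W z(Q)=\widehat E$, with a bounded block companion matrix $\alpha$. Since $z(Q)$ is small, this Stein equation has a unique solution, and the first block of that solution is $\mathbf H$. □

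## 4 Wild problems

The first step is to find two elements of the algebra that act freely on rows.

**Lemma 4.1** *An irreducible algebra $\mathcal A\subset\mathcal R^{r\times r}$ that is not PI contains $u_1,u_2$, with $u_1(0)=u_2(0)=0$, whose $2r$ rows are left independent over $\widehat{\mathcal R}$.*

**Proof.** Assume there is no such pair. We prove that $\mathcal A$ is PI.

Let $I_c$ be the ideal of elements of $\mathcal A$ of order at least $c$. By Levitzki's theorem [10], a multiplicative semigroup of nilpotent matrices over a skew field is nilpotent. So if all elements of $I_1$ are nilpotent, then $I_1=0$ by primeness, and $\mathcal A$ embeds in $\mathbb C^{r\times r}$. We may therefore fix $f\in I_1$ that is not nilpotent.

For $c\ge 1$ and $u\in I_c$, write $u=\sum_{|w|=c}u_ww$, where $w$ runs over words in the $y_j$. Let $\phi_c(u)$ be the block row of the matrices $u_w\in\mathcal R^{r\times r}$. Then $\phi_c(au)=a\phi_c(u)$ for $a\in\mathcal A$. For a row $e$, let $d_c(e)$ be the dimension of the left $\mathbb D$-span of $e\,\phi_c(I_c)$.

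*Step 1: for each $c$ there is a nonzero rational row $e_c$ with $d_c(e_c)\le2r^2$.* The argument is a variant of Amitsur's lemma on locally linearly dependent operators [1].

For a left $\mathbb D$-space $M$ of rows, let $\mu(M)\le r$ be the largest rank modulo $M$ of a matrix $\phi_c(u)$ with $u\in I_c$. Start with $M=0$, and enlarge $M$ whenever adjoining at most $2r$ rows lowers $\mu$. The process stops with $\dim M\le2r^2$. In the rest of this step, ranks, row spaces and left kernels refer to $\phi_c(u)$ modulo this $M$.

Fix $u_1$ of rank $\mu=\mu(M)$, and let $u\in I_c$. By the choice of $M$, there is $u_2\in I_c$ of rank $\mu$ whose row space meets the sum of those of $u_1$ and $u$ only in zero. Then

$$\ker(u_2+u)=\ker u_2\cap\ker u .$$

Maximality of $\mu$ forces $\ker u_2\subset\ker u$. In the same way $\ker u_2\subset\ker u_1$, with equality by dimension. Hence $\ker u_1\subset\ker u$ for every $u\in I_c$.

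Take one such $u_2$. By our assumption and Lemma 2.2(b), $eu_1+e'u_2=0$ for rational rows $e,e'$ that are not both zero. Then $e\phi_c(u_1)+e'\phi_c(u_2)=0$, so both rows lie in $\ker u_1=\ker u_2$. A nonzero one serves as $e_c$.

*Step 2: there is a nonzero rational row $e$ with $d_c(e)\le2r^3$ for all $c$.* By irreducibility $e_c\mathcal Af^c\ne0$, so we can choose $a\in I_c$ with $\tilde e_c=e_ca\ne0$. For $c'\le c$ and $u\in I_{c'}$,

$$\tilde e_c\,\phi_{c'}(u)=e_c\,\phi_{c'}(au)=e_c\,\phi_c(au)\,Z,$$

where $Z$ is a matrix of words and zeros that depends only on $c$ and $c'$. Thus $d_{c'}(\tilde e_c)\le2r^2$.

The $\mathbb D$-spans of the tails $\{\tilde e_c:c\ge k\}$ decrease, and so they stabilize. For large $k$, the row $e=\tilde e_k$ is therefore a $\mathbb D$-combination of at most $r$ rows from any tail. The bound follows.

*Step 3: $\dim\mathcal A/I_c\le Bc$ for a constant $B$.* By irreducibility and the finiteness of chains of summands, there are $a_1,\dots,a_k\in\mathcal A$ such that the matrix $\gamma$ with rows $ea_i$ has right independent columns. By Lemma 2.2 there is $c_0$, independent of $c$, such that

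$$\operatorname{ord}\big(\gamma\,\phi_c(u)\big)\le c_0\qquad\text{for } u\in I_c\setminus I_{c+1}.$$

Let $u$ run over representatives of a basis of $I_c/I_{c+1}$. The matrices $\gamma\phi_c(u)$ are then linearly independent over $\mathbb C$ modulo $\mathfrak m^{c_0+1}$. Their rows belong to $e\phi_c(I_c)$. By Step 2 and the first fact about $\mathbb D$, these rows lie in a left $\mathcal R$-module with $2r^3$ generators. Hence

$$\dim I_c/I_{c+1}\le 2r^3k\,\dim\big(\widehat{\mathcal R}/\mathfrak m^{c_0+1}\big).$$

*Step 4: $\mathcal A$ is PI.* Let $\mathcal E=\widehat{\mathcal R}^{1\times r}$. The kernels of the powers of $f$ on $\mathcal E$ stabilize. After replacing $f$ by a power, we may assume that $f$ is injective on $\mathcal Ef$. Apply Lemma 2.2(a) to the image under $f$ of a basis of $\mathcal Ef$. This gives $c_1$ with

$$\operatorname{ord}(wf)\le\operatorname{ord}w+c_1\qquad\text{for } w\in\mathcal Ef. \tag{9}$$

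Let $\mathbb C[[t]]$ act on matrices through right multiplication by $f$, and let $\mathcal M$ be the module generated by $\mathcal Af$. It is torsion free by (9).

Suppose $m_1,\dots,m_s\in\mathcal Af$ are independent over $\mathbb C[[t]]$. The inverse limit argument of Lemma 2.2 gives $c_2$ such that $\sum_im_i\psi_i(f)$ has order at most $c_2$ whenever some $\psi_i(0)\ne0$. By (9), if the $\psi_i$ are polynomials of degree less than $k$, not all zero, this sum has order at most $c_2+c_1k$. Step 3 yields $sk\le B(c_2+c_1k+1)$ for all $k$, so $s\le Bc_1$.

Thus $\mathcal M$ has finite rank. Left multiplication by $\mathcal A$ on $\mathcal M$ is $\mathbb C[[t]]$-linear, and it is faithful because $\mathcal A$ is prime. So $\mathcal A$ embeds in a matrix algebra over the field $\mathbb C((t))$, and is PI. □

We would like to choose a point $Q$ at which $u_1,u_2$ take prescribed values. Even the equation $Q+Q^2=z$ shows that this cannot in general be done rationally. We shall pass to suitable polynomials in $u_1,u_2$, for which repeated exact division stays in a finite-dimensional space.

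Let $\mathcal T$ be the algebra of rational series in two letters. It acts on the right of $\mathcal E=\widehat{\mathcal R}^{1\times r}$ through the pair $u_1,u_2$ of Lemma 4.1. By Lemma 2.1, a finitely generated $\mathcal T$-submodule has a basis. Once a basis is fixed, $D_1$ and $D_2$ denote the right derivatives with respect to the two letters, applied to the coordinates. The use of minimal rank below is modeled on arguments for subgroups of free groups that go back to Takahasi [19].

**Lemma 4.2** *Every finitely generated $\mathcal T$-submodule of $\mathcal E$ lies in a finitely generated submodule $N$ with the following property. For some $t\in\mathbb C$ and some integer $s\ge0$, the elements $\beta_i=(u_1+tu_2)^su_i$, $i=1,2$, satisfy*

$$e_1,e_2\in\mathcal E,\quad e_1\beta_1+e_2\beta_2\in N\quad\Longrightarrow\quad e_1,e_2\in N. \tag{10}$$

**Proof.** Call a finitely generated submodule *reduced* if no finitely generated submodule containing it has smaller rank. Every finitely generated submodule lies in a reduced one.

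Let $N$ be reduced of rank $\rho$. Put $\overline{\mathcal E}=\mathcal E/N$ and

$$\mathcal K=\{(\bar e_1,\bar e_2)\in\overline{\mathcal E}^{\,2}:\ \bar e_1u_1+\bar e_2u_2=0\}.$$

The map $(\bar e_1,\bar e_2)\mapsto e_1u_1+e_2u_2$ from $\mathcal K$ to $N/(Nu_1+Nu_2)$ is well defined. It is injective by the independence of the rows of $u_1,u_2$. So $\dim\mathcal K\le\rho$.

We claim that $u_1+tu_2$ is injective on $\overline{\mathcal E}$ for all but at most $\rho$ values of $t$. Suppose $\bar e_i(u_1+t_iu_2)=0$ for $1\le i\le k$, with $\bar e_i\ne0$ and distinct $t_i$. Let $U$ be the span of the $\bar e_i$, and let $\mathcal K'\subset\mathcal K$ be the span of the pairs $(\bar e_i,t_i\bar e_i)$.

The module $N^+=N+\sum_ie_i\mathcal T$ is generated by $N$ and $\dim U$ further elements. The image of $\mathcal K'$ vanishes in $N^+/(N^+u_1+N^+u_2)$. Hence

$$\rho\le\operatorname{rank}N^+\le\rho-\dim\mathcal K'+\dim U .$$

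The first projection $\mathcal K'\to U$ is onto, so it is bijective. Therefore $\mathcal K'$ is the graph of a linear operator on $U$ with eigenvalues $t_1,\dots,t_k$. This gives $k\le\dim U\le\rho$ and proves the claim.

Now let $N$ be a reduced module containing the given one. Let $W\subset\overline{\mathcal E}$ be the finite-dimensional span of all components of elements of $\mathcal K$. Choose a reduced $N'\supset N$ with $W\subset N'/N$. By the claim, we can choose $\ell=u_1+tu_2$ injective on both $\mathcal E/N$ and $\mathcal E/N'$.

We show that $W\cap\overline{\mathcal E}\ell^s=0$ for large $s$. Otherwise these decreasing finite-dimensional spaces contain a common element $w_0\ne0$. Since $\ell$ is injective, there are $w_k\in\overline{\mathcal E}$ with $w_{k+1}\ell=w_k$ for all $k\ge0$. They lie in $N'/N$, because $\ell$ is injective on $\mathcal E/N'$.

Fix a basis of $N'$. By rationality of the coordinates, some finite-dimensional $D_1$-invariant space $\Lambda\subset N'$ contains a lift of $w_0$ and generators of $N$. By (3), $N+\Lambda$ is $D_1$-invariant. Since $D_1(e\ell)=e$ for $e\in N'$, induction shows that every $w_k$ has a lift in $\Lambda$.

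The $w_k$ are thus linearly dependent, and for some $k$ and scalars $c_i$,

$$w_k=\sum_{i<k}c_iw_i=w_k\sum_{i<k}c_i\ell^{k-i}.$$

The element $1-\sum_{i<k}c_i\ell^{k-i}$ is invertible in $\mathcal T$. So $w_k=0$ and $w_0=0$, a contradiction.

Take such a large $s$. If $e_1\ell^su_1+e_2\ell^su_2\in N$, then $\bar e_i\ell^s\in W\cap\overline{\mathcal E}\ell^s=0$. Hence $\bar e_1=\bar e_2=0$. □

We can now prove the embedding theorem. Let $\mathcal Z$ be the algebra of rational series in new variables $z_1,\dots,z_m$.

**Theorem 4.1** *Let $\mathcal A\subset\mathcal R^{r\times r}$ be irreducible and not PI, and let $m\ge1$. There are $b_1,\dots,b_m\in\mathcal A$ and an integer $\nu$ with the following property. For every $\delta>0$ there are $Q_1,\dots,Q_g\in\mathcal Z^{\nu\times\nu}$ and $v\in\mathcal Z^{r\nu\times1}$, with $\|Q_j(0)\|<\delta$ and $v(0)\ne0$, such that*

$$b_i(Q(z))\,v(z)=v(z)\,z_i,\qquad 1\le i\le m, \tag{11}$$

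*for all small tuples $z$ of matrices.*

**Proof.** Take $u_1,u_2$ from Lemma 4.1. Let $\Sigma\subset\mathcal E$ be spanned by the constant rows, the rows of $u_1,u_2$, and their iterated left derivatives. Apply Lemma 4.2 to $\Sigma\mathcal T$, and set

$$b_i=\beta_2\beta_1^{\,i},\qquad J=\sum_{i=1}^m\mathcal Eb_i .$$

The rows of $\beta_1,\beta_2$ are left independent, and hence so are those of $b_1,\dots,b_m$. Each element of $J$ thus has a unique expression $\sum_ie_ib_i$, and we call the $e_i$ its *quotients*.

Repeated use of (10) shows that the quotients of $\xi\in N\cap J$ lie in $N$. They are obtained from $\xi$ by products of $D_1$ and $D_2$, because $D_1^sD_i(e_1\beta_1+e_2\beta_2)=e_i$ for $e_1,e_2\in N$.

*Step 1: a finite state space.* Let $\Xi^0\subset N$ be spanned by the products $\sigma w$, where $\sigma\in\Sigma$ and $w$ is a word in $u_1,u_2$ of length at most $(s+1)(m+1)$. It contains the constant rows and the rows of the $b_i$. It is closed under the $\partial_j$, by (3).

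Let $\Xi^{k+1}$ be spanned by $\Xi^k$ and the quotients of the elements of $\Xi^k\cap J$. This space is again closed under the $\partial_j$, because

$$\sum_i(\partial_je_i)\,b_i=\partial_j\Big(\sum_ie_ib_i\Big)-\sum_ie_i(0)\,\partial_jb_i . \tag{12}$$

All $\Xi^k$ lie in the space generated from $\Xi^0$ by $D_1$ and $D_2$. That space is finite-dimensional, since coordinates in $N$ are rational. So the sequence stabilizes at a finite-dimensional space $\Xi$ that is closed under both derivatives and quotients.

*Step 2: the point $z=0$.* By Lemma 2.2(a), $J$ is closed. Hence there is $c\ge1$ with $\Xi\cap(J+\mathfrak m^c\mathcal E)=\Xi\cap J$. Let

$$\pi_0:\mathcal E\to\mathcal E/(J+\mathfrak m^c\mathcal E)\cong\mathbb C^\nu$$

be the quotient map, and let $Q_j^0$ represent left multiplication by $y_j$. These operators are simultaneously strictly triangular in a suitable basis. By rescaling that basis we make their norms as small as we wish.

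*Step 3: the deformation.* Choose a complement of $\Xi\cap J$ in $\Xi$. Define a linear map $\pi:\Xi\to\mathcal Z^{\nu\times1}$ by requiring $\pi=\pi_0$ on this complement, and

$$\pi\Big(\sum_ie_ib_i\Big)=\sum_i\pi(e_i)\,z_i\qquad\text{on }\Xi\cap J. \tag{13}$$

In a basis of $\Xi$ these conditions read $\Pi=\Pi_0+\Pi\sum_iM_iz_i$, with constant matrices $M_i$. They have a unique solution, which is rational and equals $\pi_0$ at $z=0$.

We seek $Q_1,\dots,Q_g$ for which the defect

$$\operatorname{def}(\xi)=\pi(\xi)-\pi(\xi(0))-\sum_jQ_j\,\pi(\partial_j\xi)$$

vanishes on $\Xi$. Write

$$\Xi=\mathbb C^{1\times r}\oplus\Xi_1\oplus(\Xi\cap\mathfrak mJ),\qquad \Xi_1\subset\mathfrak m\mathcal E .$$

On constant rows the defect is zero.

Let $\xi$ run over a basis of $\Xi_1$. Let $\Gamma$ be the matrix whose columns are the stacked vectors $(\pi(\partial_j\xi))_j$, and let $\Pi_1$ be the matrix with columns $\pi(\xi)$.

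The matrix $\Gamma(0)$ has full column rank. Indeed, if $\xi\in\Xi_1$ and $\pi_0(\partial_j\xi)=0$ for all $j$, then all $\partial_j\xi\in J$ by Step 2. So $\xi\in\mathfrak mJ$, and $\xi=0$. Therefore $\Gamma$ has a left inverse $\Gamma^+$ over $\mathcal Z$. With $Q^0=[Q_1^0,\dots,Q_g^0]$, put

$$[Q_1,\dots,Q_g]=Q^0+(\Pi_1-Q^0\Gamma)\,\Gamma^+ .$$

The defect now vanishes on $\Xi_1$. Moreover $Q_j(0)=Q_j^0$, since $\Pi_1(0)=Q^0\Gamma(0)$.

Finally, let $\xi=\sum_ie_ib_i\in\Xi\cap\mathfrak mJ$. Then $e_i\in\Xi$ and $e_i(0)=0$, so (12) and (13) give

$$\operatorname{def}(\xi)=\sum_i\operatorname{def}(e_i)\,z_i .$$

If the defect were not identically zero, this would contradict the choice of a value of least order. So it vanishes on $\Xi$.

*Step 4: conclusion.* Let $\epsilon_1,\dots,\epsilon_r$ be the unit rows, and let $v$ be the block column of the $\pi(\epsilon_l)$. We have $v(0)\ne0$, because $J+\mathfrak m^c\mathcal E\subset\mathfrak m\mathcal E$.

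Iterate the identity $\pi(\xi)=\xi(0)v+\sum_jQ_j\pi(\partial_j\xi)$. If the $Q_j(z)$ are small compared with the norms of the $\partial_j$ on $\Xi$, the remainder tends to zero. Step 2 allows us to arrange this, and we obtain $\pi(\xi)=\xi(Q)v$ for all $\xi\in\Xi$. Taking $\xi=\epsilon_lb_i$ and using (13) gives the $l$th block row of (11). □

**Proof of Theorem 2.1(ii).** The step equation of any rational problem reduces to its linearization (8). Multiply the right coefficients there by a small constant, and divide the left coefficients by it. This gives an instance of (2) with small data, for some fixed $m$. It therefore suffices to reduce (2) to the linearization of $F$.

By Lemma 2.3, some irreducible diagonal block of the algebra of $F$ is not PI. Equation (8) for that block reduces to the full equation (8), by taking a right-hand side supported in the corresponding block column. So we may assume that $K_1,\dots,K_g$ generate an irreducible algebra that is not PI.

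Take $b_i$, $Q=Q(z)$ and $v=v(z)$ from Theorem 4.1, and let $v^+$ be a left inverse of $v$ over $\mathcal Z$. Suppose that

$$W-\sum_ix_i\,W\,b_i(Q)=Ev^+ . \tag{14}$$

Then $H=Wv$ solves (2), by (11).

It remains to put (14) in the form (8). Write $b_i=\sum_{|w|\le d}\gamma_{iw}K_w$, where $d\ge1$, the $\gamma_{iw}$ are scalars, and $K_w$ is the product of the $K_j$ along the word $w$. Multiply (14) on the left by $(I-\sum_i\gamma_{i\emptyset}x_i)^{-1}$. It becomes

$$W-\sum_{1\le|w|\le d}\tilde x_w\,W\,K_w(Q)=E',$$

where the $\tilde x_w$ are rational in $x$ and vanish at $x=0$.

Fix $\theta>0$, and put $W_w=\theta^{|w|}WK_w(Q)$ for $|w|<d$. The last equation is equivalent to the system

$$W_{wj}-\theta\,W_wK_j(Q)=0\quad(|w|<d-1),\qquad W_\emptyset-\sum_{|w|<d}\sum_j\theta^{-|w|}\tilde x_{wj}\,W_wK_j(Q)=E' .$$

With the $W_w$ stacked in a block column, this is (8). The nonzero blocks of $P_j$ are $\theta I$ and $\theta^{-|w|}\tilde x_{wj}$. Choosing first $\theta$ and then the bound on the data, we make $P$ and $E'$ as small as required. The same is true of $Q$, by Theorem 4.1. The last sentence of (ii) follows from (6) and the remarks after (5). □

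**The two conclusions exclude each other.** We use a rank argument in the spirit of Nisan [15]. Equation (2) with $m=2$ is the step equation of a rational problem. It is enough to show that it cannot be solved with a fixed number of Stein equations and matrix operations, as in (i).

Suppose it can. The squared Smith iteration [18] solves each of those Stein equations to accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ matrix operations. All maps involved are uniformly Lipschitz. So a program with $s=O(\log\log(1/\varepsilon))$ matrix operations solves (2) to accuracy $\varepsilon$, for all $n$ and all data of norm at most some $\delta<1$.

Change $E$ from zero to a matrix of rank one. The change in the result of an operation has rank at most the sum of the ranks of the changes in its arguments. Hence the solution lies within $2\varepsilon$ of a matrix of rank at most $2^s$.

Now index the unit vectors $e_w$ by the words of length at most $k$ in two letters. Let $x_ie_w=\delta e_{iw}$ for $|w|<k$ and $x_ie_w=0$ otherwise. Let $z_i=x_i^T$ and $E=\delta e_\emptyset e_\emptyset^T$. The solution is

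$$H=\sum_{|w|\le k}\delta^{2|w|+1}e_we_w^T .$$

For $\varepsilon=\delta^{2k+1}/3$ this forces $s\ge k$, whereas $s=O(\log k)$. This contradiction completes the proof of Theorem 2.1. □

## 5 From one wild problem to all problems

Let $F$ be wild and let $G$ be any rational problem. Theorem 2.1 lets us run Newton's method for $G$ with a solver for $F$.

**Algorithm 1** Newton's method for $G(X,A)=C$ through a wild problem $F$

> **Set** $X_0=0$
> **for** $k=0,1,\dots$ **do**
> &emsp;**Reduce** $G'(X_k)S_k=C-G(X_k,A)$ to a step equation $L_{P,Q}[H]=E$ of $F$
> &emsp;**Solve** the instance (6) of $F$, and read $H$ from the corner block
> &emsp;**Recover** $S_k$ from $H$
> &emsp;**Set** $X_{k+1}=X_k+S_k$
> **end for**

**Corollary 5.1** *Suppose that some algorithm solves a wild problem to any prescribed accuracy, for all data in a ball about the origin whose radius is independent of $n$. Then every rational problem with small data can be solved to accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ matrix operations and calls to that algorithm. The calls have order $O(n)$ and tolerance proportional to $\varepsilon$.*

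**Proof.** The reduction amplifies errors by a bounded factor. With a suitable tolerance, the error norms $\eta_k$ of Algorithm 1 satisfy

$$\eta_{k+1}\le\kappa\eta_k^2+\varepsilon/2\le\max\{2\kappa\eta_k^2,\varepsilon\},$$

with $\kappa$ independent of $n$. If $\eta_0$ and $\varepsilon$ are at most $1/(4\kappa)$, induction gives $\eta_k\le\max\{2^{-2^k}/(2\kappa),\varepsilon\}$. □

For a secant method, one step can replace the complete solve. Consider any rule that produces $X_+$ from the data and a fixed number of previous iterates. We say that it has *uniform order* $1+\alpha$, with $\alpha>0$, if for each $n$ there are $\kappa_n,t_n>0$ such that

$$\|X_+-X_*\|\le\kappa_n\,t^{1+\alpha} \tag{15}$$

whenever the data are small and the previous iterates lie within $t\le t_n$ of the solution $X_*$. The usual secant estimate, with a constant valid for all small data, gives $\alpha=1$.

**Corollary 5.2** *Suppose that one wild problem has a rule of uniform order greater than one. Then every rational problem with small data has a locally q-quadratically convergent iteration. Each step consists of one application of that rule at order $O(n)$, a fixed number of matrix operations, and $O(n^2)$ scalar operations. In particular, if the rule costs $O(n^3)$ operations, so does each step.*

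**Proof.** Fix $n$, and let $\rho>0$ be the Frobenius norm of the current residual of $G$. In our reductions, $P$ and $Q$ do not depend on the right-hand side, and $E$ is linear in it. So $\|E\|=O(\rho)$.

Use the data (6) with $\theta E$ in place of $E$. Their solution has corner $\theta H$, and it lies within $O(\theta\rho)$ of the known point $X_P\oplus X_Q$. Apply the rule once, from any previous iterates within $O(\theta\rho)$ of that point. By (15), the corner of the result, divided by $\theta$, equals $H+O(\theta^\alpha\rho^{1+\alpha})$.

Take $\theta=\rho^{2j}$, with a fixed integer $j\ge1/(2\alpha)$. The Newton step for $G$ is then obtained with error $O(\rho^2)$, which preserves q-quadratic convergence. □

## 6 Quadratic matrix equations

If the entries of the right factors $R_l$ in (4) commute with each other, the $K_j$ are matrices over a commutative ring, and the problem is tame. This covers matrix inversion. It also covers $AX^2+BX+C=0$ near $B=I$, $A=C=X=0$, where the right factors are $I$ and $X$. So both problems studied in [14] are tame. The same holds for the Riccati equation $X+AX+XB+XDX=C$, whose right factors are $I$ and $I+B+DX$.

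Moving one coefficient to the other side of the unknown changes the type.

**Corollary 6.1** *The following problems are wild, and hence universal in the sense of Theorem 2.1(ii):*

*(a) $AX^2+XB+C=0$, near $B=I$, $A=C=X=0$;*

*(b) $X+\sum_{i=1}^dA_iX^{-1}B_i=C$ with $d\ge2$, near $X=C=I$, $A_i=B_i=0$;*

*(c) $X-A_1Xf(B)-A_2Xh(B)=C$ near the origin, for any two noncommuting rational series $f,h$ in a tuple $B$ of further coefficients.*

**Proof.** (a) After a shift, $F=X+XB+AX^2$. Take $(\lambda_0,\dots,\lambda_3)=(1,X,A,AX)$, so that $(R_0,\dots,R_3)=(1+B,0,X,1)$, and put $\beta=(1+B)^{-1}$. In (8), the last two rows of every $K_j$ vanish. Passing to the leading $2\times2$ block is therefore a homomorphism, under which

$$K_X\mapsto\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad K_A\mapsto-\begin{pmatrix}X\beta&0\\ \beta&0\end{pmatrix}.$$

The images of $K_A$ and $K_XK_A$ are lower triangular, with leading entries $-X\beta$ and $-\beta$. The series $X\beta$ and $\beta-1$ have lowest terms $X$ and $-B$, so they generate a free algebra. Hence $\mathcal A$ is not PI.

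(b) At $X=I$ the step equation contains (2) with $m=2$. If the problem were tame, that equation could be solved as in Theorem 2.1(i). We excluded this at the end of section 4.

(c) Take $(\lambda_0,\lambda_1,\lambda_2)=(1,A_1,A_2)$. Only the first rows of the $K_j$ are nonzero. The leading entry therefore maps $\mathcal A$ onto the domain generated by $f$ and $h$.

Suppose this domain is PI. Its ring of central quotients is then a division algebra of finite dimension over its center [13]. That center has transcendence degree at most one over $\mathbb C$, by Lemma 3.1. By Tsen's theorem the division algebra is commutative, contrary to $fh\neq hf$. □

Case (c) illustrates the reach of Theorem 4.1. The pair $(f(B),h(B))$ may range over a very thin set of pairs of matrices, and the equation is still universal.

## 7 Conclusions and perspectives

Near a simple root, a rational matrix problem with a free right-hand side is either reducible, step by step, to Stein equations, or universal. The search for inexpensive superlinear methods beyond the Sylvester class is thus a single problem. A method of uniform order greater than one with $O(n^3)$ steps for $AX^2+XB+C=0$ would give $O(n^3)$ q-quadratic steps for the whole class. Conversely, a lower bound on the cost of the Newton step of any one problem transfers to every wild problem, up to a constant factor in the order and a fixed number of matrix operations.

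We have not determined this common cost. Our results are local, and we have not estimated the constant by which the order grows, so the reductions are not offered as practical algorithms.

Two further questions seem natural. One is whether the classification persists when the data are required to be Hermitian, since the instances (6) are not. The other is which wild problems can solve every *nonlinear* rational problem exactly in one call, rather than one Newton step per call.
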